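# The Price of Minimum Error Correction in Single Individual Haplotyping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haplotypes are commonly assembled by minimizing the minimum error correction (MEC) score, although this score is not the likelihood. We ask how many additional reads that choice can cost, and determine the worst case exactly. For every haplotype length and every distribution of the positions of bounded-length reads, MEC matches any sufficiently small error probability of the optimal estimator when given $(1+\epsilon)\rho$ times as many reads. The factor $\rho$ is an explicit algebraic function of the sequencing error rate, does not depend on the read lengths, and cannot be lowered. It equals $1.0046$ at error rate $1\%$ and $1.032$ at $10\%$, and it diverges as the error rate approaches $1/2$. We also find the sharp coverage threshold of MEC for uniformly placed reads, where a mixture of short and long reads approaches the worst case.

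## I. Introduction

The two copies of a chromosome in a diploid organism differ at a sequence of variant sites, called SNPs. A sequencing read reports, with errors, the alleles of one copy at a few of these sites, and does not reveal which copy it came from. Single individual haplotyping is the task of recovering the two allele sequences from many reads.

The standard objective is the MEC score [2], the number of entries that must be changed for the reads to agree with a candidate pair of haplotypes. Solvers such as WhatsHap [3] minimize it exactly. Barik and Vikalo [1] cast it as binary rank-one matrix completion, bound the score reached by alternating minimization, and use the score as a proxy for accuracy. Their formulation fits a label to each read, whereas the likelihood averages the labels out. This raises a question that a bound on the score cannot answer: *if MEC is minimized perfectly, how many more reads does it need than the best estimator?*

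Likelihood-based assemblers are in use [4], and Majidian, Kahaei and de Ridder [5] showed that a wrong haplotype can have a lower MEC score than the true one. Si, Vikalo and Vishwanath [6] found the order of the number of reads needed for recovery. Sharp thresholds are known for particular geometries, including mate pairs [7], rings and grids [8], and random geometric models [9]. For pairwise measurements on general graphs, Chen, Suh and Goldsmith [10] gave conditions that match up to constant factors under a homogeneity assumption. To our knowledge, no earlier result gives the loss caused by MEC.

In this paper we compute the largest possible loss over all sequencing designs. The proof has two parts. An inequality for a single read produces the constant. A converse, showing that the union bound is nearly tight for every design, turns that inequality into a comparison of estimators.

### A. Notation

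We write $[m]=\{1,\dots,m\}$ and $\mathbf R_j$ for the $j$th column of $\mathbf R$. Logarithms are natural. The subsets of $\{2,\dots,m\}$ form a group $\mathcal G$ under symmetric difference, and a *cut* is a nonempty element of $\mathcal G$. A set $e\subseteq[m]$ *crosses* $S$ if it meets both $S$ and $[m]\setminus S$. The vector $\mathbf u^S$ equals $-1$ on $S$ and $1$ elsewhere.

## II. Statistical Formulation of Single Individual Haplotyping

### A. System model

The haplotypes are $\pm\mathbf u^\star$, with $\mathbf u^\star$ uniform in $\{1,-1\}^m$. A *read class* is a pair $(l,p)$ consisting of a length $l\ge2$ and an error probability $p\in(0,1/2)$. Fix a finite set $\mathcal K$ of classes, and let $k$ be the largest length in it.

**Definition 1.** A *design* is a probability distribution $\pi$ on pairs $(e,p)$, with $e\subseteq[m]$ and $(|e|,p)\in\mathcal K$, under which each cut is crossed with positive probability. An experiment of *depth* $n$ draws a Poisson$(n)$ number of independent reads $(e_j,p_j)$ from $\pi$.

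Designs include uniformly placed SNPs, contiguous and paired-end reads, uneven coverage, and mixtures of platforms.

### B. Noise model

Read $j$ has an independent uniform label $v_j^\star\in\{1,-1\}$. For $i\in e_j$, the entry $R_{ij}$ is $u_i^\star v_j^\star$, flipped independently with probability $p_j$. The other entries are zero. Define $\beta_j$ by $\tanh\beta_j=1-2p_j$. Given $(e_j,p_j)$ and $\mathbf u^\star=\mathbf u$, the probability of column $j$ is

$$
\frac{\cosh(\beta_j\langle \mathbf R_j,\mathbf u\rangle)}{(2\cosh\beta_j)^{|e_j|}}. \tag{1}
$$

An estimator errs if its output is not $\pm\mathbf u^\star$. It may use the design and all the $p_j$.

## III. Single Individual Haplotyping via Minimum Error Correction

### A. The two estimators

The optimal estimator maximizes the product of (1) over the reads. Denote its error probability by $P_{\rm opt}(n)$. The MEC score is

$$
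\mathrm{MEC}(\mathbf u)=\min_{\mathbf v}\sum_j\sum_{i\in e_j}\mathbf 1_{R_{ij}\ne u_iv_j}
=\frac12\sum_j\big(|e_j|-|\langle\mathbf R_j,\mathbf u\rangle|\big),
$$

where $\mathbf v$ ranges over sign vectors. Let $P_{\rm MEC}(n)$ be the probability that the set of minimizers is not $\{\pm\mathbf u^\star\}$. Our lower bounds exhibit strictly better competitors, so the treatment of ties is immaterial.

**Definition 2.** For a given design, $n_{\rm opt}(\delta)$ is the infimum of the depths beyond which $P_{\rm opt}\le\delta$. The depth $n_{\rm MEC}(\delta)$ is defined in the same way.

### B. Union bounds

By symmetry we compute probabilities with $\mathbf u^\star=(1,\dots,1)$. The competitors are then the vectors $\pm\mathbf u^S$.

A read $(e,p)$ crossing $S$ has *type* $\kappa=(a,b,p)$, where $a=|e\cap S|$ and $b=|e\setminus S|$. The types form the finite set of triples with $a,b\ge1$ and $(a+b,p)\in\mathcal K$. Let $X$ and $Y$ be the sums of the read's entries on the two sides, multiplied by its label. They are independent sums of $a$ and $b$ independent signs of mean $\tanh\beta$.

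Replacing $\mathbf u^\star$ by $\mathbf u^S$ raises the read's MEC score by $\xi$ and lowers its log-likelihood by $2\ell$, where

$$
\xi=\operatorname{sign}(XY)\min(|X|,|Y|),\qquad
\ell=\frac12\log\frac{\cosh\beta(X+Y)}{\cosh\beta(X-Y)} .
$$

Both vanish for a read that does not cross $S$. Note that $\tanh\ell=\tanh(\beta X)\tanh(\beta Y)$. Define

$$
h_\kappa=1-\mathbb E e^{-\ell},\qquad g_\kappa(t)=1-\mathbb Ee^{-t\xi},\qquad
\frac1{\rho_{\mathcal K}}=\max_{t\ge0}\ \min_\kappa\frac{g_\kappa(t)}{h_\kappa}. \tag{2}
$$

Lemma 2 and Theorem 2 below show that $h_0:=\min_\kappa h_\kappa$ and this maximum are positive. The maximum is attained because $g_\kappa(t)\to-\infty$ as $t\to\infty$.

Let $\pi_S(\kappa)$ be the probability that a read crosses $S$ with type $\kappa$, and put

$$
d(S)=\sum_\kappa\pi_S(\kappa)h_\kappa,\qquad U(n)=\sum_{\text{cuts }S}e^{-nd(S)}.
$$

**Lemma 1.** For every design, $P_{\rm opt}(n)\le U(n)$ and $P_{\rm MEC}(n)\le U(n/\rho_{\mathcal K})$.

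*Proof.* Take the maximizing $t$ in (2). For each cut, Markov's inequality and the Poisson generating function give

$$
\Pr\Big(\sum_j\xi_j\le0\Big)\le\exp\Big(-n\sum_\kappa\pi_S(\kappa)g_\kappa(t)\Big)\le e^{-nd(S)/\rho_{\mathcal K}} . \tag{3}
$$

Similarly, $\Pr(\sum_j\ell_j\le0)\le e^{-nd(S)}$. Sum over the cuts. ∎

**Remark 1.** Up to scale, $\xi$ is the min-sum approximation to $\ell$ used in iterative decoding [11]. For a single cut, comparing the two exponents is Chernoff's notion of relative efficiency [12]. Lemma 1 alone does not compare the estimators, because both of its bounds are upper bounds.

## IV. Analysis of Performance

The main result identifies $\rho_{\mathcal K}$ as the worst-case cost of MEC.

**Theorem 1.** For every $\epsilon>0$ there is $\delta_0=\delta_0(\epsilon,\mathcal K)>0$ with the following property. For every $m$, every design and every depth $n$ with $P_{\rm opt}(n)\le\delta_0$,

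$$
P_{\rm MEC}(n')\le P_{\rm opt}(n)\qquad\text{for all } n'\ge(1+\epsilon)\rho_{\mathcal K}\,n .
$$

The constant is exact:

$$
\lim_{\delta\to0}\ \sup_{m,\pi}\ \frac{n_{\rm MEC}(\delta)}{n_{\rm opt}(\delta)}=\rho_{\mathcal K}. \tag{4}
$$

The worst case over read classes has a closed form.

**Theorem 2.** Suppose that all error probabilities in $\mathcal K$ lie in $[p_{\min},p_{\max}]\subset(0,1/2)$. Put $\theta_-=1-2p_{\max}$, $\theta_+=1-2p_{\min}$, and

$$
A=\frac{1+\sqrt{1-\theta_-^4}}{\theta_-^2},\qquad B=\frac{1+\sqrt{1-\theta_+^2}}{\theta_+},\qquad
\rho=1+\frac{(A-B)^2}{4(AB-1)} . \tag{5}
$$

1. $1\le\rho_{\mathcal K}\le\rho$.
2. For $\mathcal K=\{(2,p_{\max}),(k,p_{\min})\}$, we have $\rho_{\mathcal K}\to\rho$ as $k\to\infty$.
3. If all classes have the same error probability, then $\rho_{\mathcal K}=1$ exactly when all reads have length two or all have length three.

**Corollary 1.** Consider any sequence of designs with classes in $\mathcal K$. If some estimator has error probability tending to zero at depths $n_m$, then so does MEC at depths $(1+\epsilon)\rho\,n_m$, for every fixed $\epsilon>0$.

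The corollary is immediate because $\delta_0$ depends on neither $m$ nor the design. The remaining proofs are in the Appendix.

### A. Single-read analysis

The two scores can be compared after conditioning on $|X|$ and $|Y|$. For $\gamma>0$ and $w\ge0$, let

$$
\Phi(\gamma,w)=\frac{\sinh((\gamma-w)/2)}{\sinh(\gamma/2)}
=\cosh\frac w2-\sinh\frac w2\,\coth\frac\gamma2 .
$$

This function is nondecreasing in $\gamma$ and decreasing in $w$.

**Lemma 2.** Let $x=\min(|X|,|Y|)$ and $\gamma=|\ell|$. With the integrands set to zero when $x=0$,

$$
h_\kappa=\mathbb E[1-\operatorname{sech}\gamma],\qquad
g_\kappa(t)=\mathbb E\big[(1-\operatorname{sech}\gamma)(1-\Phi(\gamma,tx)^2)\big].
$$

Moreover, $\mathbb E[\ell e^{-\ell}]=0$, and both $\xi$ and $\ell$ have positive mean.

Thus $\Phi^2$ is the fraction of the exponent lost when a vote of reliability $\gamma$ receives weight $tx$.

### B. Converse analysis

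**Theorem 3.** For every $\epsilon>0$ there is $\delta_0(\epsilon,\mathcal K)>0$ such that, for every design, $P_{\rm opt}(n)\le\delta_0$ implies $U((1+\epsilon)n)\le P_{\rm opt}(n)$.

To prove this, we generate the reads by thinning a longer list. Fix $\epsilon\in(0,1)$ and put $q=\epsilon/3$. Let $\Gamma$ be a fixed finite list of pairs $(e_j,p_j)$. Each item is independently sequenced with probability $q$ and is otherwise blank. Let $P(\Gamma)$ be the optimal error probability in this experiment.

Let $C(S)$ be the set of items crossing $S$. Write $\lambda=\min_S|C(S)|$, and let $\mathcal S_r$ be the set of cuts with $|C(S)|=r$. Put $D_j(S)=qh_\kappa$ if item $j$ crosses $S$ with type $\kappa$, and $D_j(S)=0$ otherwise. Define

$$
D(S)=\sum_jD_j(S),\qquad Z_r(s)=\sum_{S\in\mathcal S_r}e^{-sD(S)},\qquad Z(s)=\sum_{r}Z_r(s).
$$

Finally, let $\ell(S)=\sum_j\ell_j(S)$, where blank items contribute zero.

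The family $\mathcal S_r$ can be arbitrarily large, but it has few restrictions to any small set of sites.

**Lemma 3.** There is a function $\chi$, depending only on $k$, with $\chi(\lambda)\to0$ as $\lambda\to\infty$, for which the following holds. If $r\ge\lambda\ge2$ and $T$ is a set of at most $kr$ sites, the cuts in $\mathcal S_r$ induce at most $e^{\chi(\lambda)r}$ unordered partitions of $T$.

This makes a truncated second moment argument possible.

**Lemma 4.** There is $\eta=\eta(\epsilon,\mathcal K)>0$ with the following property. Let $E_r$ be the event that $\ell(S)\le-\eta r$ for some $S\in\mathcal S_r$. If $\zeta>0$, $\lambda\ge\lambda_1(\zeta,\epsilon,\mathcal K)$, $s\ge1+\epsilon$ and $Z(s)\le1$, then

$$
\Pr(E_r)\ge\tfrac18e^{-2\zeta r}Z_r(s)\qquad\text{for every } r .
$$

Concentration of measure then removes the exponential loss.

**Lemma 5.** If $\lambda\ge\lambda_0(\epsilon,\mathcal K)$, then $P(\Gamma)\ge\min\{1/2,\,Z(1+2\epsilon)\}$.

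**Remark 2.** Lemma 3 adapts Karger's counting of cuts by tree packings [13]. Restrictions of cuts were counted in [14]. Lemma 4 is related to the second moment proof of the spread lemma [15]. Strengthening a weak second moment bound by concentration goes back to Frieze [16].

### C. Uniformly placed reads

The analysis in [1] places the SNPs of a read uniformly at random. In that geometry both thresholds are explicit.

Let the class of a read have a fixed distribution, and let its support be uniform among the sets of its length. Let $c$ be the expected number of reads covering a site, of which $c\,\omega_{l,p}$ belong to class $(l,p)$. Define

$$
H=\sum_{(l,p)}\omega_{l,p}\,h_{(1,l-1,p)},\qquad
P_\pm=\sum_{(l,p)}\omega_{l,p}\Pr\nolimits_{(1,l-1,p)}(\xi=\pm1),\qquad
G=\big(\sqrt{P_+}-\sqrt{P_-}\big)^2 .
$$

**Theorem 4.** Let $c=\nu\log m$ with $\nu>0$ fixed, and let $m\to\infty$.

1. $P_{\rm opt}\to0$ if $\nu H>1$, and $P_{\rm opt}\to1$ if $\nu H<1$.
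2. $P_{\rm MEC}\to0$ if $\nu G>1$, and $P_{\rm MEC}\to1$ if $\nu G<1$.
3. For the classes $(2,p_{\max})$ and $(k,p_{\min})$, we have $\sup_\omega H/G\to\rho$ as $k\to\infty$.

Part 1 is included for comparison. For a single class, it corresponds to the threshold for multi-linked samples in [8].

## V. Results and Discussions

Table I evaluates (5) when all reads have the same error probability $p_e$.

**Table I.** Worst-case ratio of the depth needed by MEC to the optimal depth.

| $p_e$ | 0.001 | 0.01 | 0.05 | 0.1 | 0.2 | 0.3 |
|---|---|---|---|---|---|---|
| $\rho$ | 1.0012 | 1.0046 | 1.0155 | 1.0322 | 1.0929 | 1.249 |

Expanding (5) gives $\rho=1+\frac12(\sqrt2-1)^3\sqrt{p_e}+O(p_e)$ as $p_e\to0$, and $\rho\sim1/(4(1-2p_e))$ as $p_e\to1/2$. If the error rate varies between reads over the range $10^{-3}$ to $10^{-2}$ quoted in [1], then $\rho=1.042$. This holds even though the optimal estimator knows each read's error rate and MEC does not.

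There is also a loss when all reads belong to one class $(l,p_e)$. Let $\theta=1-2p_e\to0$, and let $Y_0$ be a sum of $l-1$ fair signs. Then $\gamma\sim\theta^2|Y|$, so

$$
H\sim\frac{\theta^4(l-1)}2,\qquad G\sim\frac{\theta^4(\mathbb E|Y_0|)^2}{2\Pr(Y_0\ne0)} .
$$

The limit of $H/G$ is $4/3$ for $l=4$, and it tends to $\pi/2=1.57\ldots$ as $l$ grows.

These results concern exact recovery by the exact MEC minimizer, with independent errors whose rate is constant within each read. Although $\rho$ does not depend on $k$, the constant $\delta_0$ does. We make no claim about reads whose length grows with $m$.

## VI. Conclusion

We determined the largest number of additional reads that the MEC objective can require, uniformly over haplotype lengths and sequencing designs. At a common error rate, MEC is optimal for every design only when all reads have length two or all have length three. Its loss is nevertheless below half a percent at error rate $1\%$. In this model, replacing MEC by any other objective can save a substantial fraction of the reads only when the error rates are high or widely different.

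## Appendix: Proofs of Lemmas and Theorems

### A. Preliminaries

We use four standard facts.

**Fact 1** (Nash-Williams and Tutte [17]). A $2w$-edge-connected multigraph has $w$ edge-disjoint spanning trees.

**Fact 2** (Talagrand [18]). For an event $\mathcal A$ in a finite product probability space, let

$$
d_T(y,\mathcal A)=\sup_{z\ge0,\ \|z\|_2=1}\ \inf_{y'\in\mathcal A}\ \sum_jz_j\mathbf 1_{y_j\ne y'_j}.
$$

Then $\Pr(\mathcal A)\Pr(d_T(y,\mathcal A)\ge x)\le e^{-x^2/4}$ for all $x\ge0$.

**Fact 3** (Cramér, Gärtner and Ellis [19]). Let $\mu$ be a finite measure with finite support in $\mathbb R$, positive first moment, and positive mass on the negative numbers. If $W_n$ is compound Poisson with jump intensities $(1+o(1))n\mu(x)$, then

$$
\Pr(W_n<0)=e^{-n(I+o(1))},\qquad I=\max_{t\ge0}\sum_x\mu(x)(1-e^{-tx}).
$$

**Fact 4.** Call a real function $f$ on $\mathcal G$ positive definite if the matrix $(f(S\triangle S'))_{S,S'}$ is positive semidefinite. Equivalently, its Fourier coefficients are nonnegative. Nonnegative combinations, products and exponentials of such functions are positive definite. The sum of such a function over a coset of a subgroup is at most its sum over the subgroup, since this holds for each character.

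### B. Single-read proofs

*Proof of Lemma 2.* Condition on $|X|$ and $|Y|$, both nonzero. Since $\Pr(X=z)/\Pr(X=-z)=e^{2\beta z}$, the signs of $X$ and $Y$ are independent with means $\tanh(\beta|X|)$ and $\tanh(\beta|Y|)$. Hence $\sigma=\operatorname{sign}(XY)$ has mean $\tanh\gamma>0$, while $\ell=\sigma\gamma$ and $\xi=\sigma x$.

The conditional law is $\Pr(\sigma=\pm1)=e^{\pm\gamma}/(2\cosh\gamma)$. It gives $\mathbb E[\sigma e^{-\sigma\gamma}]=0$ and

$$
1-\mathbb Ee^{-\sigma w}=\frac{\cosh\gamma-\cosh(\gamma-w)}{\cosh\gamma}
=(1-\operatorname{sech}\gamma)\big(1-\Phi(\gamma,w)^2\big).
$$

Take $w=\gamma$ and $w=tx$, and average. ∎

*Proof of Theorem 2.* Lemma 2 gives $g_\kappa(t)\le h_\kappa$, so the maximum in (2) is at most one.

Define $\alpha$ and $\beta_+$ by $\tanh\alpha=\theta_-^2$ and $\tanh\beta_+=\theta_+$. Then $A=\coth(\alpha/2)$, $B=\coth(\beta_+/2)$ and $A>B>1$. Choose $t_*$ by

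$$
\coth(t_*/2)=(A+B)/2 .
$$

Thus $\alpha<t_*<\beta_+$. Also $(A+B)/2>(A+1/A)/2=\coth\alpha$, so $t_*<2\alpha$. With $\phi=\frac12(A-B)\sinh(t_*/2)$, we have

$$
\Phi(\beta_+,t_*)=\phi,\qquad\Phi(\alpha,t_*)=-\phi,\qquad
1-\phi^2=1-\frac{(A-B)^2}{(A+B)^2-4}=\frac1\rho .
$$

Consider any read and any outcome with $x\ge1$. We have $\tanh^2(\beta x)\le\tanh\gamma\le\tanh(\beta x)$. The function

$$
\operatorname{artanh}(\tanh^2\beta x)=\tfrac12\log\cosh(2\beta x)
$$

is convex in $x$, vanishes at $0$, and is at least $\alpha$ at $1$. Therefore $x\alpha\le\gamma\le x\beta_+$. Monotonicity of $\Phi$ gives

$$
-\frac{\sinh(x(t_*-\alpha)/2)}{\sinh(x\alpha/2)}\ \le\ \Phi(\gamma,t_*x)\ \le\ \frac{\sinh(x(\beta_+-t_*)/2)}{\sinh(x\beta_+/2)} .
$$

For $0<y<y'$, the ratio $\sinh(xy)/\sinh(xy')$ decreases in $x$, because $z\coth z$ increases. This applies to both fractions, since $0<t_*-\alpha<\alpha$ and $0<\beta_+-t_*<\beta_+$. Both equal $\phi$ at $x=1$, so $|\Phi(\gamma,t_*x)|\le\phi$. Lemma 2 now gives $g_\kappa(t_*)\ge h_\kappa/\rho$ for every type, proving part 1.

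For part 2, consider the types $\kappa_1=(1,1,p_{\max})$ and $\kappa_2=(1,k-1,p_{\min})$. For $\kappa_1$ we always have $(x,\gamma)=(1,\alpha)$. Hence, for $t\ge t_*$,

$$
g_{\kappa_1}(t)/h_{\kappa_1}=1-\Phi(\alpha,t)^2\le1-\phi^2 .
$$

For $\kappa_2$, the pair $(x,\gamma)$ tends to $(1,\beta_+)$ in probability as $k\to\infty$, and $\xi,\ell$ remain bounded. Hence, uniformly for $0\le t\le t_*$,

$$
g_{\kappa_2}(t)/h_{\kappa_2}\to1-\Phi(\beta_+,t)^2\le1-\phi^2 .
$$

Together with part 1, these bounds give

$$
\max_{t\ge0}\ \min_{i=1,2}\ g_{\kappa_i}(t)/h_{\kappa_i}\longrightarrow1/\rho , \tag{6}
$$

and part 2 follows.

For part 3, Lemma 2 shows that $\rho_{\mathcal K}=1$ exactly when $\gamma/x$ takes a single value over all types and all outcomes with $x\ge1$. For type $(1,l-1,p)$ we have $x=1$, and $\gamma$ increases strictly with $|Y|$. The possible nonzero values of $|Y|$ are the positive numbers among $l-1,l-3,\dots$. A single value therefore requires a single length, equal to two or three. In those two cases there are no other types, up to exchanging the sides. ∎

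### C. Converse proofs

*Proof of Lemma 3.* Replace each item by a path through its sites. The resulting multigraph on $[m]$ is $\lambda$-edge-connected, and each $S\in\mathcal S_r$ is crossed by at most $kr$ edges. By Fact 1, fix $w=\lfloor\lambda/2\rfloor$ edge-disjoint spanning trees. Each $S\in\mathcal S_r$ is crossed by at most $kr/w$ edges of one of them.

In each tree, take the smallest subtree containing $T$. Split it into paths at its branch vertices and at the vertices of $T$. This gives at most $2|T|\le2kr$ paths. The partition of $T$ is determined by which paths contain an odd number of crossing edges. The number of partitions is therefore at most

$$
w\sum_{i\le kr/w}\binom{2kr}{i}\le w(2ew)^{kr/w}.
$$

Since $r\ge\lambda$, we may take $\chi(\lambda)=(k/w)\log(2ew)+(\log w)/\lambda$. ∎

*Proof of Lemma 4.* We may assume that $\mathcal S_r$ is nonempty, so $r\ge\lambda$.

*Tilting.* For $j\in C(S)$ and $\tau\ge0$, put

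$$
L_{j,S}=\frac{e^{-(1+\tau)\ell_j(S)}}{\mathbb Ee^{-(1+\tau)\ell_j(S)}},\qquad L_S=\prod_{j\in C(S)}L_{j,S}.
$$

Let $Q_S$ be the product law with density $L_S$. At $\tau=0$, Lemma 2 gives $\mathbb E_{Q_S}\ell_j(S)=0$, and hence

$$
\mathbb E_{Q_S}\log L_{j,S}=-\log(1-D_j(S))\le\frac{D_j(S)}{1-q}<(1+\epsilon)D_j(S).
$$

The derivative of $\mathbb E_{Q_S}\ell_j(S)$ in $\tau$ is minus a positive variance. There are finitely many types, so we can fix $\tau,\eta>0$, depending only on $\epsilon$ and $\mathcal K$, such that

$$
\mathbb E_{Q_S}\ell_j(S)\le-2\eta,\qquad \mathbb E_{Q_S}\log L_{j,S}\le(1+\epsilon)D_j(S)\le sD_j(S) \tag{7}
$$

for all $j\in C(S)$.

*Truncation.* For $S\in\mathcal S_r$, let $F_S$ be the event that $\ell(S)\le-\eta r$ and

$$
\sum_{j\in J}\log L_{j,S}\le s\sum_{j\in J}D_j(S)+\zeta r \tag{8}
$$

for every set $J=C(S)\cap C(S')$ with $S'\in\mathcal S_r$.

Apply Lemma 3 with $T=\bigcup_{j\in C(S)}e_j$. It shows that there are at most $e^{\chi(\lambda)r}$ such sets $J$. Under $Q_S$ the items are independent, and $\ell_j(S)$ and $\log L_{j,S}$ are bounded by constants. By (7) and Hoeffding's inequality, for some $c_1=c_1(\epsilon,\mathcal K)>0$,

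$$
Q_S(F_S^c)\le e^{-c_1\eta^2r}+e^{(\chi(\lambda)-c_1\zeta^2)r}.
$$

Take $\lambda_1$ large enough that this is at most $1/2$ and $\chi(\lambda)\le\zeta$. Then

$$
V=\sum_{S\in\mathcal S_r}e^{-sD(S)}L_S\mathbf 1_{F_S}
$$

satisfies $\mathbb EV\ge Z_r(s)/2$, and $V>0$ implies $E_r$.

*Second moment.* For $S,S'\in\mathcal S_r$, use (8) to bound the factors of $L_S$ indexed by $C(S)\cap C(S')$. The remaining factors of $L_S$ are independent of $L_{S'}$, and all have mean one. Thus

$$
\mathbb E[L_SL_{S'}\mathbf 1_{F_S}]\le\exp\Big(\zeta r+s\sum_{j\in C(S')}D_j(S)\Big),
$$

and

$$
\mathbb EV^2\le e^{\zeta r}\sum_{S'\in\mathcal S_r}e^{-sD(S')}\sum_{S\in\mathcal S_r}f_{S'}(S),\qquad
f_{S'}(S)=\prod_{j\notin C(S')}e^{-sD_j(S)} . \tag{9}
$$

We claim that $f_{S'}$ is positive definite on $\mathcal G$. Let $P_{j,S}$ be the law (1) with $\mathbf u=\mathbf u^S$, and put $b_j(S)=\sum_y\sqrt{P_{j,\emptyset}(y)P_{j,S}(y)}$. Changing signs in $y$ shows that

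$$
b_j(S_1\triangle S_2)=\big\langle\sqrt{P_{j,S_1}},\sqrt{P_{j,S_2}}\big\rangle ,
$$

so $b_j$ is positive definite. Since $D_j=q(1-b_j)$, the claim follows from Fact 4.

Let $\mathcal H$ be the subgroup of elements crossed by no item of $C(S')$. Two cuts that induce the same partition of $\bigcup_{j\in C(S')}e_j$ lie in the same coset of $\mathcal H$. By Lemma 3, $\mathcal S_r$ meets at most $e^{\zeta r}$ cosets. By Fact 4, the positive function $f_{S'}$ sums over each coset to at most

$$
\sum_{S\in\mathcal H}f_{S'}(S)=\sum_{S\in\mathcal H}e^{-sD(S)}\le1+Z(s)\le2 .
$$

Hence (9) gives $\mathbb EV^2\le2e^{2\zeta r}Z_r(s)$. The lemma follows from $\Pr(V>0)\ge(\mathbb EV)^2/\mathbb EV^2$. ∎

*Proof of Lemma 5.* Assume $P(\Gamma)<1/2$. Let $\mathcal A$ be the event that $\ell(S)\ge0$ for every cut. Maximum likelihood errs outside $\mathcal A$, so

$$
\Pr(E_r)\le\Pr(\mathcal A^c)\le P(\Gamma)<1/2 .
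$$

Let $M$ bound $|\ell|$ over all types. Take an outcome $y\in E_r$, witnessed by $S$. Every $y'\in\mathcal A$ differs from $y$ on at least $\eta r/(2M)$ of the $r$ items in $C(S)$. Giving those items weight $r^{-1/2}$ shows that $d_T(y,\mathcal A)\ge\eta\sqrt r/(2M)$. Fact 2 gives $\Pr(E_r)\le2e^{-c_0r}$, where $c_0=\eta^2/(16M^2)$.

Apply Lemma 4 with $\zeta=\frac14\min(c_0,\epsilon qh_0)$. Whenever $s\ge1+\epsilon$ and $Z(s)\le1$,

$$
Z_r(s)\le8e^{2\zeta r}\min\{P(\Gamma),\,2e^{-c_0r}\}. \tag{10}
$$

For large $\lambda_0$, this implies $Z(s)\le16\sum_{r\ge\lambda}e^{-c_0r/2}<1$. So no $s\ge1+\epsilon$ satisfies $Z(s)=1$. Since $Z$ is continuous and decreases to zero, $Z(1+\epsilon)<1$.

We may therefore use (10) at $s=1+\epsilon$. On $\mathcal S_r$ we have $D(S)\ge qh_0r$. After enlarging $\lambda_0$,

$$
Z(1+2\epsilon)\le\sum_{r\ge\lambda}e^{-\epsilon qh_0r}Z_r(1+\epsilon)
\le8P(\Gamma)\sum_{r\ge\lambda}e^{-\epsilon qh_0r/2}\le P(\Gamma).\qquad∎
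$$

*Proof of Theorem 3.* Suppose $P_{\rm opt}(n)\le\delta_0$. With probability at least $e^{-nd(S)/h_0}$, no read crosses a given cut $S$. Conditional on this, every estimator errs with probability at least $1/2$. Hence

$$
nd(S)\ge h_0\log\frac1{2\delta_0}\qquad\text{for every cut } S. \tag{11}
$$

Let $\Gamma$ consist of a Poisson$(n/q)$ number of draws from $\pi$. Its thinning is the experiment of depth $n$, so $\mathbb EP(\Gamma)\le P_{\rm opt}(n)$. If $\lambda<\lambda_0$, all items crossing a smallest cut are blank with probability at least $(1-q)^{\lambda_0}$, and so $P(\Gamma)\ge(1-q)^{\lambda_0}/2$. Markov's inequality gives $\Pr(\lambda<\lambda_0)\le1/4$ for small $\delta_0$.

The variable $D(S)$ has mean $nd(S)$ and variance at most $nd(S)$. Call $S$ *heavy* if $D(S)>(1+\epsilon)nd(S)$. By (11) and Chebyshev's inequality, each cut is heavy with probability at most $1/4$ when $\delta_0$ is small.

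Put $n_1=(1+\epsilon)(1+2\epsilon)n$. By Markov's inequality, with probability at least $1/2$ the heavy cuts contribute at most half of the sum $U(n_1)$. On that event $Z(1+2\epsilon)\ge U(n_1)/2$. With probability at least $1/4$, this holds and Lemma 5 also applies. Therefore

$$
P_{\rm opt}(n)\ge\tfrac18\min\{1,U(n_1)\}.
$$

For $\delta_0<1/8$ we obtain $U(n_1)\le8P_{\rm opt}(n)$. By (11), we also have $U(n_1+\epsilon n)\le U(n_1)/8$ for small $\delta_0$. Since $n_1+\epsilon n\le(1+6\epsilon)n$, rescaling $\epsilon$ completes the proof. ∎

### D. MEC proofs

*Proof of Theorem 1.* For $n'\ge(1+\epsilon)\rho_{\mathcal K}n$, Lemma 1 and Theorem 3 give

$$
P_{\rm MEC}(n')\le U(n'/\rho_{\mathcal K})\le U((1+\epsilon)n)\le P_{\rm opt}(n).
$$

This proves the first assertion and the upper bound in (4).

For the lower bound, note that each $g_\kappa$ is concave. The minimax theorem gives a probability vector $(w_\kappa)$ with

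$$
\sum_\kappa w_\kappa\,g_\kappa(t)/h_\kappa\le1/\rho_{\mathcal K}\qquad\text{for all }t\ge0. \tag{12}
$$

Take two blocks of $k$ sites, and let $S_0$ be the cut between them. With probability $1-\upsilon$, a read covers a uniformly chosen block, using a class of length $k$. Otherwise, choose a type $\kappa=(a,b,p)$ with probability proportional to $w_\kappa/h_\kappa$. The read then has error probability $p$ and covers $a$ sites of $S_0$ and $b$ sites of the other block.

Every cut other than $S_0$ splits a block, so it has $d(S)\ge(1-\upsilon)h_0/2$. Also $d(S_0)\le\upsilon$. For small fixed $\upsilon>0$, Lemma 1 therefore gives

$$
P_{\rm opt}(n)\le4^ke^{-nd(S_0)}.
$$

By (12), $\sum_\kappa\pi_{S_0}(\kappa)g_\kappa(t)\le d(S_0)/\rho_{\mathcal K}$ for all $t\ge0$. Fact 3 then gives

$$
P_{\rm MEC}(n)\ge e^{-nd(S_0)/\rho_{\mathcal K}-o(n)}.
$$

For this design, $\liminf_{\delta\to0}n_{\rm MEC}(\delta)/n_{\rm opt}(\delta)\ge\rho_{\mathcal K}$. ∎

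*Proof of Theorem 4.* For a type with $a=1$ we have $\xi\in\{0,1,-1\}$. Hence

$$
\max_{t\ge0}\sum_{(l,p)}\omega_{l,p}\,g_{(1,l-1,p)}(t)=\max_{t\ge0}\big[P_+(1-e^{-t})+P_-(1-e^t)\big]=G . \tag{13}
$$

Suppose $\nu G>1$, and consider a cut whose smaller side has $s$ sites. The expected number of class-$(l,p)$ reads meeting that side exactly once is $cs\,\omega_{l,p}(1-O(s/m))$. The expected number of reads meeting it at least twice is $O(cs^2/m)$.

With the maximizing $t$ of (13), the first inequality in (3) bounds the probability that this cut ties or beats the truth by $\exp(-cs(G-O(s/m)))$. There are at most $m^s$ such cuts. For a small constant $\zeta>0$, the sum over $s\le\zeta m$ therefore tends to zero. For $s>\zeta m$, a read crosses the cut with probability bounded below, so $nd(S)$ is at least a constant times $m\log m$. By (3), these at most $2^m$ cuts also contribute $o(1)$.

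Suppose $\nu G<1$. Fix $\lfloor m/\log^2m\rfloor$ test sites, and call a read *private* if it contains exactly one of them. The private reads of different test sites are independent, and their class intensities are $(1-o(1))c\,\omega_{l,p}$. By Fact 3, flipping a given test site strictly lowers the score of its private reads with probability $m^{-\nu G+o(1)}$. With probability tending to one, this happens at some test site.

The reads that are not private are independent of the private ones. The expected number of them covering the first such site is $O(c/\log^2m)=o(1)$. With probability tending to one, flipping that site therefore strictly lowers the full MEC score. This proves part 2.

The same argument with $\ell$ in place of $\xi$ proves part 1. The maximizing parameter is then $t=1$, because $\mathbb E[\ell e^{-\ell}]=0$.

For part 3, Theorem 2 and (13) give $H/G\le\rho$. Apply the minimax theorem to the two types in (6), obtaining weights $w_1,w_2$, and take $\omega_i$ proportional to $w_i/h_{\kappa_i}$. Then

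$$
\frac GH=\max_{t\ge0}\sum_{i=1}^2w_i\,\frac{g_{\kappa_i}(t)}{h_{\kappa_i}}\longrightarrow\frac1\rho .\qquad∎
$$

## References

[1] S. Barik and H. Vikalo, "Matrix completion and performance guarantees for single individual haplotyping," arXiv:1806.08647.

[2] R. Lippert, R. Schwartz, G. Lancia, and S. Istrail, "Algorithmic strategies for the single nucleotide polymorphism haplotype assembly problem," *Brief. Bioinform.*, 2002.

[3] M. Patterson et al., "WhatsHap: Weighted haplotype assembly for future-generation sequencing reads," *J. Comput. Biol.*, 2015.

[4] P. Edge, V. Bafna, and V. Bansal, "HapCUT2: Robust and accurate haplotype assembly for diverse sequencing technologies," *Genome Res.*, 2017.

[5] S. Majidian, M. H. Kahaei, and D. de Ridder, "Minimum error correction-based haplotype assembly: Considerations for long read data," arXiv:1803.05019.

[6] H. Si, H. Vikalo, and S. Vishwanath, "Haplotype assembly: An information theoretic view," arXiv:1404.0097.

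[7] G. M. Kamath, E. Şaşoğlu, and D. Tse, "Optimal haplotype assembly from high-throughput mate-pair reads," arXiv:1502.01975.

[8] Y. Chen, G. Kamath, C. Suh, and D. Tse, "Community recovery in graphs with locality," arXiv:1602.03828.

[9] J. Gaudio and A. Jin, "Exact recovery in the geometric hidden community model," arXiv:2601.17591.

[10] Y. Chen, C. Suh, and A. J. Goldsmith, "Information recovery from pairwise measurements," arXiv:1504.01369.

[11] J. Hagenauer, E. Offer, and L. Papke, "Iterative decoding of binary block and convolutional codes," *IEEE Trans. Inf. Theory*, 1996.

[12] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, 1952.

[13] D. R. Karger, "Minimum cuts in near-linear time," *J. ACM*, 2000.

[14] W. S. Fung, R. Hariharan, N. J. A. Harvey, and D. Panigrahi, "A general framework for graph sparsification," *Proc. STOC*, 2011.

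[15] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, "A second moment proof of the spread lemma," preprint, 2022.

[16] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, 1990.

[17] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," and W. T. Tutte, "On the problem of decomposing a graph into $n$ connected factors," both in *J. London Math. Soc.*, 1961.

[18] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, 1995.

[19] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998, Sections 2.2–2.3.
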